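# Exact Limits of Bounded-Round Message Passing for Bayesian Optimization with Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized high-dimensional *Bayesian optimization* (BO) models the objective as a sum of independent Gaussian process factors on a sparse factor graph, and selects each query by message passing. This paper determines how well any message passing protocol can maximize such a sum when the kernel length-scale is short. For every factor graph and every number $r$ of rounds, we give a combinatorial formula for the leading-order value of the best $r$-round protocol, with no restriction on message size or local computation. For factors of size at most $k$, a number of rounds independent of the dimension $d$ always secures the fraction $2\sqrt k/(k+1)-\epsilon$ of the expected maximum. This constant is optimal. There are bounded-degree graphs on which, for a fixed kernel, exceeding it by $\epsilon$ takes $\Omega(\log d)$ rounds, so Thompson sampling with any faster protocol incurs linear regret. Max-sum itself is far from optimal in this regime: on pairwise graphs without leaves or short cycles, a fixed number of its rounds attains a vanishing fraction of the maximum.

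## 1 Introduction

Tuning a learning system or a controller amounts to maximizing an unknown function $f$ from few noisy evaluations. BO does this by placing a *Gaussian process* (GP) prior on $f$ and choosing each query to maximize an acquisition function (Srinivas et al. 2010). In high dimension, this inner maximization is itself a bottleneck. It becomes easy if $f$ is a sum of functions of small disjoint groups of inputs (Kandasamy, Schneider, and Póczos 2015), but then the groups cannot interact.

The DEC-HBO algorithm of Hoang et al. (2018) lets the groups overlap. It puts an independent GP on every factor of a sparse factor graph, and maximizes an acquisition function of the same shape by max-sum message passing. Its regret analysis presumes that this maximization is exact. The authors note that max-sum is guaranteed to converge only on trees, suggest a bounded variant (Rogers et al. 2011) for other graphs, and use 30 rounds per query in their synthetic experiments. This leaves open what could be guaranteed on a general sparse graph if max-sum were replaced by the best possible protocol.

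Our starting point is that, at short length-scales, maximization resembles spending a budget. Each variable has one unit of freedom, and a factor that receives $w$ units can be raised to a value proportional to $\sqrt w$. A decentralized optimizer faces one further rule: a variable can spend on a factor only if it knows everything on which the other variables of that factor depend. The challenge is to show that no protocol, however complicated, escapes this rule.

This paper formalizes the rule (Section 3) and proves that it gives the optimal value on every graph and for every number of rounds (Theorem 1). We then find the worst case over all sparse graphs with factors of size at most $k$. The best fraction of the expected maximum that boundedly many rounds can guarantee is
$$\rho_k\triangleq\frac{2\sqrt k}{k+1},$$
which is about $0.943$ for $k=2$ and $0.866$ for $k=3$, and tends to zero as $k$ grows (Theorems 2 and 3). The shortfall of a protocol is exactly the long-run average regret of Thompson sampling run with it (Theorem 4). Section 5 applies these results to cycles, random regular graphs and max-sum.

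## 2 Background and Notations

This section recalls the regret criterion and then reviews the closest earlier work.

### 2.1 Regret

At iteration $t$, a BO algorithm selects $X^t$ in a domain $\mathcal D$ and observes $f(X^t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its cumulative regret is $R_n\triangleq\sum_{t\le n}(\max f-f(X^t))$. *Thompson sampling* draws a function from the posterior and queries its maximizer, and has sublinear expected regret (Russo and Van Roy 2014). It suits additive models because a posterior sample has the same factors as $f$ (Mutný and Krause 2018).

### 2.2 Local Optimization of Random Objectives

Within BO, Rolland et al. (2018) maximize over overlapping factors exactly with a junction tree, at a cost exponential in its width. Bardou, Thiran, and Begin (2024) replace max-sum by ADMM. Neither work bounds what other protocols could achieve.

Gamarnik, Goldberg, and Weber (2014) study decentralized maximization of a sum of random factors. For binary variables and Gaussian rewards, they obtain near-optimal local algorithms when interactions are weak. Negative results for local algorithms come from running them on correlated instances (Gamarnik and Sudan 2017; Rahman and Virág 2017; Chen et al. 2019). The sharpest use a tree of instances, the *branching overlap gap* method of Huang and Sellke (2025). The sharp constants known for sparse problems arise in the limit of large degree, on random or locally treelike graphs (Rahman and Virág 2017; El Alaoui, Montanari, and Sellke 2021; Jones et al. 2023).

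Two quantities below have appeared before. Our formula for the *centralized* maximum is that of Bolthausen and Kistler (2006) for factors given by i.i.d. Gaussian tables, and we adapt their second moment argument. The constant $\rho_k$ is the ratio of a greedy algorithm for finding a dense subtensor of a Gaussian tensor. Gamarnik and Li (2018) showed this for matrices, and Bhamidi, Gamarnik, and Gong (2025) proved it for tensors and showed it optimal among online algorithms.

Our protocols need not be online. To our knowledge, earlier work gives neither the optimal value for an arbitrary graph and number of rounds nor the worst-case ratio over all sparse graphs.

## 3 Problem Formulation

This section specifies the prior, the protocols, and the combinatorial quantity that governs them.

### 3.1 Sparse Factor Graph Prior

**Assumption 1.** *The objective is $f(x)=\sum_{I\in\mathcal U}f_I(x_I)$, where $\mathcal U$ is a family of $m$ nonempty subsets of $\mathcal S\triangleq\{1,\dots,d\}$, with repetitions allowed. Each factor $I$ has at most $k$ variables, and each variable lies in at most $\Delta$ factors.*

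**Assumption 2.** *The domain is $\mathcal D=[0,q]^d$. The $f_I$ are independent centered GPs with continuous paths and unit variance. For some constants $a,b>0$, their kernels satisfy*
$$1-\sigma_I(x,x')\le a\|x-x'\|^b,\qquad |\sigma_I(x,x')|\le a\,e^{-\|x-x'\|/a}.$$

The squared exponential kernel and all Matérn kernels qualify. After rescaling, the domain is the unit cube and the length-scale is $1/q$. We write $L\triangleq\sqrt{2\log q}$.

### 3.2 Protocols

The factor graph joins each variable to the factors containing it. Let $\mathcal N_r(i)$ be the set of factors within distance $2r-1$ of variable $i$, where $r\ge1$.

**Definition 1.** A *protocol* specifies a set $\mathcal N(i)$ of factors *read* by each variable $i$. It outputs $X\in\mathcal D$, where $X_i$ is a measurable function of $(f_I)_{I\in\mathcal N(i)}$ and of an independent shared random seed. Its *value* is $\mathbb E f(X)$. It is an *$r$-round protocol* if $\mathcal N(i)=\mathcal N_r(i)$. Let $V_r$ be the supremum of the values of $r$-round protocols, and let $V_\infty\triangleq\mathbb E\max f$.

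This covers any $r$ rounds of exchanges between factor and variable nodes. Messages and local computation are unlimited, and every node may know the whole graph.

### 3.3 Payment Schemes

**Definition 2.** A *scheme* is a set $\mathcal P$ of pairs $(i,I)$ with $i\in I$. A *payment* on $\mathcal P$ is a nonnegative array $p$ that vanishes off $\mathcal P$ and satisfies $\sum_Ip_{iI}\le1$ for every $i$. Set
$$\operatorname{val}(\mathcal P)\triangleq\max_p\sum_{I\in\mathcal U}\Big(\sum_{i\in I}p_{iI}\Big)^{1/2}.\tag{1}$$
Draw an arc $i\to I$ for every $(i,I)\in\mathcal P$, and an arc $I\to j$ for every factor $I$ and every $j\in I$. The scheme is *$r$-local* if, for every $i$, all factors reachable from $i$ lie in $\mathcal N_r(i)$. Let $\Phi_r$ be the largest value of an $r$-local scheme, and let $\Phi_\infty$ be the value of the scheme containing all pairs.

These numbers depend only on the graph. Paying $1/\Delta$ on every pair shows that $\Phi_\infty\ge m/\sqrt\Delta$.

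## 4 Limits of Decentralization

We first treat a given graph, then the worst case over graphs, and finally regret.

### A Given Factor Graph

**Theorem 1.** *There are constants $C_r$ and $q_r$, depending only on $r,k,\Delta,a,b$, such that for every factor graph and every $q\ge q_r$,*
$$\left|\frac{V_r}{L}-\Phi_r\right|\le\frac{C_r\,m}{\log L}.$$

The proof is given in Appendix B, which also shows that $V_\infty/L=\Phi_\infty+O(mL^{-1/4})$. Hence $V_r/V_\infty-\Phi_r/\Phi_\infty\to0$ as $q\to\infty$, uniformly in the dimension and the graph. The protocol attaining the limit fixes blocks of variables in a predetermined order, maximizing over each block given the earlier ones. To leading order, no other use of $r$ rounds does better.

### The Worst Factor Graph

**Theorem 2.** *For every $k,\Delta$ and $\epsilon>0$ there is an $r$ such that $\Phi_r\ge(\rho_k-\epsilon)\Phi_\infty$ for every factor graph. Consequently, $V_r\ge(\rho_k-2\epsilon)V_\infty$ for all $q\ge q_0(k,\Delta,a,b,\epsilon)$.*

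The proof is given in Appendix C. It requires no regularity, girth or minimum degree.

In Theorem 1 the required length-scale depends on $r$. The next bound removes this dependence on expanding graphs. Call a factor graph *regular* if every factor has exactly $k$ variables and every variable lies in exactly $\Delta$ factors.

**Theorem 3.** *Let $\Psi:[0,1]\to[0,1]$ be convex, strictly increasing and continuously differentiable, with $\Psi(0)=0$ and $\Psi(1)=1$. For every $\epsilon>0$ there are $\eta=\eta(\Psi,\epsilon)>0$ and $q_0=q_0(\Psi,\epsilon,k,\Delta,a,b)$ with the following property. Suppose that $q\ge q_0$, that the factor graph is regular, and that every $\mathcal T\subseteq\mathcal S$ contains at most $(\Psi(|\mathcal T|/d)+\eta)m$ factors. Then every protocol in which each factor is read by at most $\eta d$ variables satisfies*
$$\mathbb Ef(X)\le\Big(\int_0^1\sqrt{\Psi'(s)}\,ds+\epsilon\Big)V_\infty .$$

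**Corollary 1.** *For every $k\ge2$ and $\epsilon>0$ there are $\Delta$, $c>0$ and $q_0$, independent of $d$, with the following property. Let $d$ be a large multiple of $k$, and let $\mathcal U$ be the union of $\Delta$ independent uniformly random partitions of $\mathcal S$ into $k$-sets. With probability at least $1-(2/e)^d$,*
$$V_r\le(\rho_k+\epsilon)V_\infty\qquad\text{for all }r\le c\log d\text{ and }q\ge q_0 .$$

Both are proved in Appendix D. They show that the constant in Theorem 2 is optimal. Unions of partitions arise naturally: DEC-HBO forms one when it averages its acquisition function over sampled decompositions (Hoang et al. 2018, Appendix B).

### Regret

*Thompson sampling with a protocol* draws $(\tilde f^t_I)_{I\in\mathcal U}$ from the joint posterior of the factors, runs the protocol on these functions, and queries its output.

**Theorem 4.** *Thompson sampling with a protocol of value $V$ satisfies $\lim_{n\to\infty}\mathbb ER_n/n=V_\infty-V$.*

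The proof, a standard posterior sampling argument, is given in Appendix E. On the graphs of Corollary 1, every protocol with at most $c\log d$ rounds therefore has limiting average regret at least $(1-\rho_k-\epsilon)V_\infty$. This is proportional to $d$, although the prior is correct and the graph is known.

**Remark.** These bounds concern maximization of local terms that are jointly distributed as the prior, such as the true factors or a posterior sample. They do not bound the regret of DEC-HBO's own upper confidence rule, whose local terms have a different, history-dependent law. Nor do they cover nodes that relay information across iterations or reconstruct other nodes' terms from the data. They show that sparsity and message passing alone cannot supply the exact maximization that the regret analysis presumes.

## 5 Examples and Discussion

### 5.1 Cycles

Take a cycle of $d$ pairwise factors, so that $\Phi_\infty=d$. Let $r=2s$ and let $r+1$ divide $d$. Cutting the cycle into separate paths of $r$ factors gives value $d\sqrt{1-(r+1)^{-1}}$.

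A better scheme alternates two kinds of runs. A run of $s+1$ variables pays for the $s$ factors between them. The next run of $s$ variables pays for the $s+1$ factors that touch it. Each run has value $\sqrt{s(s+1)}$ and the scheme is $r$-local, so
$$\Phi_r\ge d\sqrt{1-(r+1)^{-2}}.$$

### 5.2 Random Regular Graphs

Let the factors be the edges of a $\Delta$-regular graph whose second adjacency eigenvalue is at most $\mu\Delta$, where $0\le\mu<1$. A set of $sd$ variables contains at most $(s^2+\mu s(1-s))m$ factors. Theorem 3 then bounds the attainable fraction, up to $\epsilon$, by
$$\frac{(2-\mu)^{3/2}-\mu^{3/2}}{3(1-\mu)}<1 .$$

For a random $\Delta$-regular graph with $\Delta\ge3$, one can take $\mu=2\sqrt{\Delta-1}/\Delta+o(1)$ with high probability (Friedman 2008). In $r$ rounds a factor is read by at most $2(\Delta-1)^r$ variables, so the gap persists up to $r=\log_{\Delta-1}d-O(1)$. The diameter is $(1+o(1))\log_{\Delta-1}d$ (Bollobás and Fernandez de la Vega 1982), and beyond it $V_r=V_\infty$. Thus, even at degree three, near-optimality takes asymptotically as many rounds as sending every factor to every node.

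### 5.3 Max-Sum

Consider $r$ synchronous rounds of max-sum, started from zero messages and using exact local maximization. Each variable then outputs a maximizer of the sum of its incoming messages.

**Proposition 1.** *Fix $r$ and $\Delta$. Let the factors be the edges of a graph with minimum degree at least $2$ and girth greater than $2r$. Then the value of max-sum is $o(V_\infty)$ as $q\to\infty$, uniformly over such graphs.*

The proof is given in Appendix F. Adjacent variables solve slightly different subproblems, and at short length-scales the two solutions disagree in every shared coordinate. On the cycles of Section 5.1 with $d>60$, thirty rounds of max-sum thus attain a limiting fraction of zero, while thirty rounds of the block protocol attain more than $0.999$.

## 6 Conclusion

This paper finds the value of the best bounded-round protocol for GP factor graphs at short length-scales, and shows that its worst-case ratio to the centralized maximum is $2\sqrt k/(k+1)$. The results are asymptotic in the length-scale, and the proofs give only slow rates, so they do not predict performance at moderate length-scales. That regime remains open, as does the analysis of upper confidence acquisition functions.

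## References

Adler, R. J., and Taylor, J. E. 2007. *Random Fields and Geometry*. Springer.

Bardou, A.; Thiran, P.; and Begin, T. 2024. Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. In *Proc. ICLR*.

Bhamidi, S.; Gamarnik, D.; and Gong, S. 2025. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259.

Bollobás, B., and Fernandez de la Vega, W. 1982. The diameter of random regular graphs. *Combinatorica* 2.

Bolthausen, E., and Kistler, N. 2006. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16(1).

Chen, W.-K.; Gamarnik, D.; Panchenko, D.; and Rahman, M. 2019. Suboptimality of local algorithms for a class of max-cut problems. *Ann. Probab.* 47(3).

El Alaoui, A.; Montanari, A.; and Sellke, M. 2021. Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. arXiv:2111.06813.

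Erdős, P., and Rado, R. 1950. A combinatorial theorem. *J. London Math. Soc.* 25.

Friedman, J. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.

Gamarnik, D.; Goldberg, D. A.; and Weber, T. 2014. Correlation decay in random decision networks. *Math. Oper. Res.* 39(2).

Gamarnik, D., and Li, Q. 2018. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46(6A).

Gamarnik, D., and Sudan, M. 2017. Limits of local algorithms over sparse random graphs. *Ann. Probab.* 45(4).

Hajek, B. 1990. Performance of global load balancing by local adjustment. *IEEE Trans. Inf. Theory* 36(6).

Hoang, T. N.; Hoang, Q. M.; Ouyang, R.; and Low, K. H. 2018. Decentralized high-dimensional Bayesian optimization with factor graphs. In *Proc. AAAI*. arXiv:1711.07033.

Huang, B., and Sellke, M. 2025. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.* 78(1).

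Jones, C.; Marwaha, K.; Sandhu, J. S.; and Shi, J. 2023. Random Max-CSPs inherit algorithmic hardness from spin glasses. In *Proc. ITCS*.

Kandasamy, K.; Schneider, J.; and Póczos, B. 2015. High dimensional Bayesian optimisation and bandits via additive models. In *Proc. ICML*.

Madiman, M., and Barron, A. 2007. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inf. Theory* 53(7).

Mutný, M., and Krause, A. 2018. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. In *Proc. NeurIPS*.

Rahman, M., and Virág, B. 2017. Local algorithms for independent sets are half-optimal. *Ann. Probab.* 45(3).

Rogers, A.; Farinelli, A.; Stranders, R.; and Jennings, N. R. 2011. Bounded approximate decentralised coordination via the max-sum algorithm. *AIJ* 175(2).

Rolland, P.; Scarlett, J.; Bogunovic, I.; and Cevher, V. 2018. High-dimensional Bayesian optimization via additive models with overlapping groups. In *Proc. AISTATS*.

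Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39(4).

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*.

## A Gaussian Estimates

In the appendices, $C$ denotes constants depending only on $k,a,b$, and $q$ is large. Ties are broken by fixed measurable rules. To bound a protocol's value from above, we fix its seed and treat it as deterministic.

We use three standard results (Adler and Taylor 2007).

- **Borell–TIS.** If $Y$ is the supremum of a bounded centered Gaussian process with variances at most $v$, then $\Pr(\pm(Y-\mathbb EY)\ge\sqrt{2vt})\le e^{-t}$.
- **Sudakov–Fernique.** Of two centered Gaussian families, one whose increment variances are all at least those of the other has at least as large an expected maximum.
- **Dudley's entropy bound.** Under Assumption 2, it gives $\mathbb E\sup|f_I|\le C$ over any unit cube.

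By a union bound over unit cubes, the supremum of $|f_I|$ over a cube of side $s\ge2$ has fourth moment at most $C\log^2s$. Let $f_I^*$ be its supremum over the whole domain. By Borell–TIS and Cauchy–Schwarz, every event $A$ satisfies
$$\mathbb E[f_I^*\mathbf 1_A]\le CL\Pr(A)+C,\qquad \mathbb E[(f_I^*)^2\mathbf 1_A]\le CL^2\Pr(A)^{1/2}.\tag{2}$$

**Labels and entries.** For each variable, cut the real line into periods of length $L^4$. The last $L^2$ of each period is its *gap*, and the rest, intersected with $[0,q]$, is its *cell*. The *label* of $x_i$ is the pair formed by $i$ and the period containing $x_i$. Each variable has at most $q$ labels. Given a random point $X$, averaging over the offset of the periods shows that deterministic offsets can be chosen so that each $X_i$ lies in a gap with probability at most $L^{-2}$.

We will use several independent copies of the factor functions. An *entry* $e$ consists of a factor $I$, a copy of $f_I$, and one label for each $i\in I$. Let $Z_e$ be the supremum of the absolute value of that copy over the product of the cells, or zero if the product is empty. The *weight* of $e$ is $w_e\triangleq Z_e^2/L^2$. For a set $\mathcal C$ of entries, $w(\mathcal C)$ is its total weight and $\Gamma(\mathcal C)$ is the set of its labels.

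Write $w_I$ for the weight of the entry that $X$ selects in factor $I$. By (2),
$$\mathbb Ef(X)\le L\,\mathbb E\sum_I\sqrt{w_I}+Cm.\tag{3}$$

**Lemma 1.** *Fix $\mathcal E\subseteq\mathcal U$ and an integer $M\le e^L$. Take at most $M$ independent copies of each $f_I$, $I\in\mathcal E$. Let $\mathcal C$ be an arbitrary random set of their entries, with at most $M$ entries per factor and at most $M$ labels per variable. Then*
$$\mathbb E\big[w(\mathcal C)-|\Gamma(\mathcal C)|\big]\le CM|\mathcal E|L^{-1/2}.$$

*Proof.* Let $N=M|\mathcal E|$, and first fix $\mathcal C$. The quantity $Y_{\mathcal C}=(\sum_{e\in\mathcal C}Z_e^2)^{1/2}$ is the supremum of $\sum_ez_eg_e(x_e)$ over unit vectors $z$ and points $x_e$ in the cells of $e$, where $g_e$ is the copy used by $e$. Two distinct entries either use independent functions or have cells at distance at least $L^2$. By Gershgorin's theorem, the variances are at most $1+Mae^{-L^2/a}\le1+1/L$. Also $\mathbb EZ_e^2\le C\log L$, so $\mathbb EY_{\mathcal C}\le C\sqrt{NL}$.

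Next count the sets with $|\Gamma(\mathcal C)|=g$, noting that $g\le kN$. Choose the number of labels of each variable, then the labels, then a list of at most $M$ entries for each factor. This gives at most
$$(M+1)^{k|\mathcal E|}\,q^g\,(M^{k+1}+1)^N\le q^ge^{CNL}$$
sets. By Borell–TIS and a union bound, with probability at least $1-e^{-t}$ every $\mathcal C$ satisfies
$$Y_{\mathcal C}\le C\sqrt{NL}+\sqrt{(1+1/L)\big(L^2|\Gamma(\mathcal C)|+CNL+2t\big)}.$$
Squaring gives $Y_{\mathcal C}^2\le L^2|\Gamma(\mathcal C)|+CNL^{3/2}+Ct$. Integrate over $t$ and divide by $L^2$. ∎

**Lemma 2.** *Consider a finite bipartite graph between items $e$ with weights $w_e\ge0$ and payers with unit budgets. Let $\delta\ge0$ be the maximum, over sets $\mathcal F$ of items, of $w(\mathcal F)$ minus the number of payers adjacent to $\mathcal F$. Then the payers can pay adjacent items so that each item receives some $w'_e\le w_e$ and $\sum_e(w_e-w'_e)=\delta$. For any set of at most $m$ items,*
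$$\sum_e\sqrt{w_e}\le\sum_e\sqrt{w_e'}+\sqrt{m\delta}.\tag{4}$$

*Proof.* The first statement is the max-flow min-cut theorem. The second follows from $\sqrt{w}\le\sqrt{w'}+\sqrt{w-w'}$ and Cauchy–Schwarz. ∎

## B Proof of Theorem 1

We first turn schemes into protocols.

**Lemma 3.** *For every scheme $\mathcal P$, there is a protocol of value at least $L\operatorname{val}(\mathcal P)-Cm$ in which each variable reads only the factors reachable from it. Moreover,*
$$|V_\infty-L\Phi_\infty|\le CmL^{3/4}.\tag{5}$$

*Proof.* Let $p$ attain (1), and put $v_I=\sum_ip_{iI}\le k$. A *block* is a strongly connected component of the digraph of $\mathcal P$ with more than one node. If $(i,I)\in\mathcal P$, then $i$ and $I$ lie in the same block.

Set the variables outside all blocks to $0$. Process each block after all other blocks reachable from it. For a block with variables $\mathcal V$ and factors $\mathcal E$, choose $X_{\mathcal V}$ to maximize $\sum_{I\in\mathcal E}f_I$ with the other variables fixed. The maximization is over a grid with $\nu=\lfloor q/L^2\rfloor$ points per variable, spaced $L^2$ apart.

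Each variable reads only reachable factors. A factor outside all blocks is never read, so it contributes zero in expectation. The fixed variables appearing in a block's factors cannot reach that block, so their values are independent of $(f_I)_{I\in\mathcal E}$. Condition on these values.

Distinct grid values of one factor have covariance at most $\tau=ae^{-L^2/a}$. By Sudakov–Fernique, the block's expected maximum is at least $\sqrt{1-\tau}\,\mathbb EY$. Here $Y=\max_x\sum_{I\in\mathcal E}g_I(x_{I\cap\mathcal V})$, and the $g_I$ are tables of i.i.d. standard normals.

Choose $t_I\ge0$ with $\Pr(\mathcal N(0,1)\ge t_I)=\nu^{-v_I}/2$. Since $\Pr(\mathcal N(0,1)\ge t)\ge\frac12e^{-(t+2)^2/2}$ for $t\ge0$, we have $t_I\ge L\sqrt{v_I}-C$. Let $W$ count the grid points at which $g_I\ge t_I$ for every $I\in\mathcal E$. Classifying pairs of points by the set $\mathcal T$ on which they agree gives
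$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\sum_{\mathcal T\subseteq\mathcal V}\nu^{-|\mathcal T|}\prod_{I\in\mathcal E:\,I\cap\mathcal V\subseteq\mathcal T}2\nu^{v_I}\le2^{|\mathcal V|+|\mathcal E|}\le2^{(k+1)|\mathcal E|}.$$
The middle step holds because the factors in the product are paid only by $\mathcal T$. Hence $\Pr(Y\ge\sum_It_I)\ge2^{-(k+1)|\mathcal E|}$. Borell–TIS with variance $|\mathcal E|$ now gives $\mathbb EY\ge\sum_It_I-C|\mathcal E|$. Summing over blocks proves the first claim.

The scheme of all pairs gives the lower bound in (5). For the upper bound, let $X$ maximize $f$, and apply Lemma 2 to its $m$ entries with the variables as payers. Lemma 1 with $M=1$ gives $\mathbb E\delta\le CmL^{-1/2}$. Now use (3) and (4). ∎

For the converse, we extract a scheme from an arbitrary protocol. In the spirit of canonical Ramsey theory (Erdős and Rado 1950), we identify the factors on which each output effectively depends.

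For a variable $i$ and a factor $J$, let $\pi_{iJ}$ be the conditional law of the label of $X_i$ given all factor functions except $f_J$. Let $s_{iJ}$ be the mass that $\pi_{iJ}$ assigns to the actual label of $X_i$. If $i$ does not read $J$, then $s_{iJ}=1$.

**Lemma 4.** *Fix a nonempty set $\mathcal A$ of at most $B$ factors and an integer $K$ with $L\le K\le e^{L/B}$. Let $\mathcal F\subseteq\mathcal A$ and $\mathcal T\subseteq\mathcal S$ be determined by the factor functions. Suppose that every $I\in\mathcal F$ satisfies:*

*(a) for each $J\in\mathcal A\setminus\{I\}$, some $i\in I$ has $s_{iJ}\le K^{-B-1}$;*

*(b) each $i\in I\setminus\mathcal T$ has $s_{iJ}\ge K^{-1/2}$ for some $J\in\mathcal A$.*

*Then $\mathbb E\big[\sum_{I\in\mathcal F}w_I-|\mathcal T|\big]\le CB^2L^{-1/2}$.*

*Proof.* Take $K$ independent copies of each $f_J$ with $J\in\mathcal A$, and one copy of every other factor function. Each $\omega\in\{1,\dots,K\}^{\mathcal A}$ selects an instance distributed as the prior. There are $M=K^{|\mathcal A|}\le e^L$ instances. Mark the objects computed from instance $\omega$ by a superscript, and let $e_I^\omega$ be the entry selected in factor $I$.

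Call a pair $(I,\omega)$ with $I\in\mathcal F^\omega$ *shared* if $e_I^\omega=e_I^{\omega'}$ for some $\omega'\ne\omega$. To bound the probability of this, fix $\omega'$ and choose $J$ with $\omega_J\ne\omega'_J$. If $J=I$, the entries use different copies and are distinct. Otherwise, by (a), equality requires some $i\in I$ to have the same label in both instances while $s^\omega_{iJ}\le K^{-B-1}$.

Condition on all functions except copy $\omega_J$ of $f_J$. The label of $X_i^{\omega'}$ is then fixed, and that of $X_i^\omega$ has law $\pi^\omega_{iJ}$. So the event has probability at most $K^{-B-1}$ for each $i$. Summing over $i$ and $\omega'$ shows that $(I,\omega)$ is shared with probability at most $k/K$.

Let $\mathcal C$ consist of the entries $e_I^\omega$ of the unshared pairs with $I\in\mathcal F^\omega$. These entries are distinct, so (2) gives
$$\mathbb Ew(\mathcal C)\ge M\Big(\mathbb E\sum_{I\in\mathcal F}w_I-CBK^{-1/2}\Big).$$

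By (b), each label of $\mathcal C$ is the label of some $X_i^\omega$ for which either $i\in\mathcal T^\omega$, or $s_{iJ}^\omega\ge K^{-1/2}$ for some $J\in\mathcal A$. The law $\pi_{iJ}^\omega$ does not depend on $\omega_J$, and it has at most $K^{1/2}$ atoms of that size. So each pair $(i,J)$ accounts for at most $(M/K)K^{1/2}$ labels of the second kind. There are at most $kB^2$ relevant pairs, whence
$$\mathbb E|\Gamma(\mathcal C)|\le M\big(\mathbb E|\mathcal T|+kB^2K^{-1/2}\big).$$
Apply Lemma 1 with $\mathcal E=\mathcal A$, and divide by $M$. ∎

*Main Proof.* Lemma 3 gives $V_r\ge L\Phi_r-Cm$. For the upper bound, fix an $r$-round protocol. Let $B=B(r,k,\Delta)$ bound the size of $\bigcup_{i\in I}\mathcal N_r(i)$ for all $I$.

*Choosing a threshold.* Put $K_h=\lceil L\rceil^{(2B+2)^h}$ for $h\ge0$. At least $(\log L)/C_r$ of these numbers are at most $e^{L/B}$, and the intervals $(K_h^{-B-1},K_h^{-1/2})$ are disjoint. Call $I$ *ambiguous* for $h$ if some $s_{iJ}$ with $i\in I$ lies in the $h$th interval. A factor is ambiguous for at most $kB$ values of $h$.

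We can therefore fix a deterministic $K=K_h\le e^{L/B}$ for which the expected number of ambiguous factors is at most $C_rm/\log L$. By (2), these factors contribute at most $C_rm/\log L$ to $\mathbb E\sum_I\sqrt{w_I}$. Call the other factors *clear*.

*Extracting a scheme.* Define the random sets
$$D(i)=\{J:s_{iJ}<K^{-1/2}\}\subseteq\mathcal N_r(i),\qquad D(I)=\{I\}\cup\bigcup_{i\in I}D(i),$$
$$\mathcal P=\{(i,I):I\text{ is clear},\ i\in I,\ D(i)=D(I)\}.$$
If $(i,I)\in\mathcal P$, then $I\in D(i)$, and $D(j)\subseteq D(i)$ for all $j\in I$. By induction along directed paths, every factor reachable from $i$ lies in $D(i)$. So $\mathcal P$ is always $r$-local.

*Paying for the weights.* Apply Lemma 2 to the clear factors, with adjacency $\mathcal P$, and let $\mathcal F$ attain $\delta$. Split it into the classes $\mathcal F_{\mathcal A}=\{I\in\mathcal F:D(I)=\mathcal A\}$. Let $\mathcal T_{\mathcal A}$ be the set of payers adjacent to $\mathcal F_{\mathcal A}$. Its members have $D(i)=\mathcal A$, so these sets are disjoint and
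$$\delta=\sum_{\mathcal A}\Big(\sum_{I\in\mathcal F_{\mathcal A}}w_I-|\mathcal T_{\mathcal A}|\Big).$$
The sum runs over a fixed family of at most $m2^B$ sets, each of size at most $B$.

Lemma 4 applies to each term. We have $\mathcal F_{\mathcal A}\subseteq\mathcal A$ because $I\in D(I)$. Condition (a) holds because $I$ is clear and $D(I)=\mathcal A$. Condition (b) holds because $i\in I\setminus\mathcal T_{\mathcal A}$ implies $D(i)\subsetneq\mathcal A$. Hence $\mathbb E\delta\le C_rmL^{-1/2}$.

By (4), the clear factors contribute at most $\Phi_r+\mathbb E\sqrt{m\delta}\le\Phi_r+C_rmL^{-1/4}$ to $\mathbb E\sum_I\sqrt{w_I}$. Inequality (3) completes the proof. ∎

## C Proof of Theorem 2

We first rewrite (1) as a load balancing problem, of the kind studied by Hajek (1990). An *allocation* on $\mathcal P$ is a nonnegative array $\theta$ that vanishes off $\mathcal P$ and has $\sum_i\theta_{iI}\le1$ for each $I$. It is *full* if equality holds for every $I$. The *load* of $i$ is $\ell_i=\sum_I\theta_{iI}$. Maximizing $\sum_{i,I}\sqrt{p_{iI}\theta_{iI}}$ in the two possible orders, using Cauchy–Schwarz, gives
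$$\operatorname{val}(\mathcal P)=\max_\theta\sum_i\sqrt{\ell_i}.\tag{6}$$

The *span* of a scheme is the largest number of variables reachable from one variable, itself included. A scheme of span at most $r$ is $r$-local.

A *layering* is an ordered partition of the variables. Assign each factor to the last layer that it meets, and delete its variables in other layers. Each layer then becomes a factor graph obeying the same bounds $k$ and $\Delta$.

**Lemma 5.** *Given schemes of span at most $R$ on each of $N$ layers, their union has span at most $(2k\Delta R)^N$ in the original graph. Its value is the sum of their values.*

*Proof.* Different layers use disjoint variables and factors, so the values add. No arc leads to a later layer. A variable reaches at most $R$ variables of its own layer, and their factors contain at most $k\Delta R$ variables of earlier layers. Induct on $N$. ∎

**Lemma 6.** *Let $\epsilon\in(0,1)$ and $\rho'=\rho_k(1-\epsilon)^{1/2}(1+\epsilon)^{-3/2}$. There are $N,h,\gamma>0$, depending only on $k,\Delta,\epsilon$, with the following property. Every factor graph has a layering into at most $N$ layers, each marked finished or residual, and a number $g\ge\gamma\Phi_\infty$, such that:*

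*(i) every connected component of a finished layer has at most $h$ variables;*

*(ii) the values $\Phi_\infty$ of the finished layers sum to at least $g$;*

*(iii) those of the residual layers sum to at least $\Phi_\infty-g/\rho'$.*

*Proof.* Ignore isolated variables. Let $\theta$ attain (6) for the scheme of all pairs. It is full. By strict concavity, $\theta_{iI}>0$ only if $i$ has the smallest load in $I$. It follows that all loads lie in $[1/k,\Delta]$.

Group the variables into boundedly many buckets with loads in ranges $[\lambda,(1+\epsilon)\lambda)$, and order the buckets by decreasing load. Each factor is then allocated entirely within the bucket to which it is assigned. It suffices to split each bucket into two layers, and to prove the claims with the bucket's share $\sum_i\sqrt{\ell_i}$ in place of $\Phi_\infty$. From now on we work in the factor graph of one bucket, with $n$ variables.

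*Choosing centers.* The bucket has at most $(1+\epsilon)\lambda n$ factors, so its average degree is at most $(1+\epsilon)k\lambda$. By Markov's inequality, at least $\epsilon n/(1+\epsilon)$ variables have degree at most $(1+\epsilon)^2k\lambda$. Put $h=\lceil4k/\epsilon\rceil$. Greedily choose a set $\mathcal T$ of these variables at mutual distance greater than $2h$, where distance counts factors along a path. Then $|\mathcal T|\ge2\gamma n$ for some $\gamma(k,\Delta,\epsilon)>0$.

*Moving load to the centers.* Consider the full allocations whose loads $\ell'$ satisfy
$$\ell'_i\ge\ell_i\quad(i\in\mathcal T),\qquad \ell_i-\epsilon\lambda\le\ell'_i\le\ell_i\quad(i\notin\mathcal T).$$
Among them, let $\theta'$ maximize the total load of $\mathcal T$. Let $\mathcal B$ be the smallest set containing $\mathcal T$ with this closure property: if $I$ meets $\mathcal B$ and $\theta'_{jI}>0$, then $j\in\mathcal B$.

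Every $j\in\mathcal B\setminus\mathcal T$ has $\ell'_j=\ell_j-\epsilon\lambda$. Indeed, there is a chain $i_0,I_1,i_1,\dots,I_s,i_s=j$ with $i_0\in\mathcal T$, $i_{t-1}\in I_t$ and $\theta'_{i_tI_t}>0$. If $\ell'_j$ were larger, moving a small amount of each $I_t$ from $i_t$ to $i_{t-1}$ would improve $\theta'$.

Make the complement of $\mathcal B$ a residual layer, followed by $\mathcal B$ as a finished layer. By the closure property, $\theta'$ restricts to an allocation on each. Thus (ii) holds with $g=\sum_{i\in\mathcal B}\sqrt{\ell'_i}$, and
$$g\ge|\mathcal T|\sqrt\lambda\ge\gamma\sum_i\sqrt{\ell_i}.$$

*Proof of (i).* Each component $\mathcal K$ of the finished layer contains a center. Under $\theta'$ it receives all of every factor that meets it, so its total load has not decreased. Therefore
$$\epsilon\lambda|\mathcal K\setminus\mathcal T|\le\sum_{i\in\mathcal K\cap\mathcal T}(\ell'_i-\ell_i)<4k\lambda|\mathcal K\cap\mathcal T|,$$
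which gives $|\mathcal K\setminus\mathcal T|<h|\mathcal K\cap\mathcal T|$. If $\mathcal K$ had two or more centers, each would have $h$ other variables of $\mathcal K$ within distance $h$. These sets would be disjoint and avoid $\mathcal T$, contradicting the inequality. So $\mathcal K$ has one center and $|\mathcal K|\le h$.

*Proof of (iii).* The residual layer has value at least $\sum_{i\notin\mathcal B}\sqrt{\ell'_i}$, and
$$\sum_i\sqrt{\ell_i}-\sum_{i\notin\mathcal B}\sqrt{\ell'_i}=\sum_{i\in\mathcal B\setminus\mathcal T}\sqrt{\ell'_i}+\sum_{i\in\mathcal T}\sqrt{\ell_i}+\sum_{i\notin\mathcal T}\Big(\sqrt{\ell_i}-\sqrt{\ell'_i}\Big).\tag{7}$$
Total load is conserved and every $\ell_i'\ge(1-\epsilon)\lambda$. So the last sum is at most
$$\sum_{i\in\mathcal T}\frac{\ell'_i-\ell_i}{2\sqrt{(1-\epsilon)\lambda}}\le\sqrt{\frac{1+\epsilon}{1-\epsilon}}\sum_{i\in\mathcal T}\frac{\ell'_i-\ell_i}{2\sqrt{\ell_i}}.$$
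A load never exceeds the degree, so for $i\in\mathcal T$ the ratio $z=\ell'_i/\ell_i$ lies in $[1,(1+\epsilon)^2k]$. Hence
$$\sqrt{\ell_i}+\frac{\ell'_i-\ell_i}{2\sqrt{\ell_i}}=\frac{1+z}{2\sqrt z}\sqrt{\ell'_i}\le\frac{1+\epsilon}{\rho_k}\sqrt{\ell'_i}.$$
Thus (7) is at most $g/\rho'$. ∎

*Main Proof.* For a factor graph with at least one factor, divide the best value of a scheme of span at most $R$ by $\Phi_\infty$. Let $\alpha_R$ be the infimum of this ratio over all graphs obeying the bounds $k,\Delta$. It increases with $R$ to a limit $\alpha$.

Suppose that $\alpha<\rho_k$, and choose $\epsilon$ so that $\alpha<\rho'$. Let $R\ge h$, and apply Lemma 6 to any graph. Use all pairs on the finished layers, and the best schemes of span at most $R$ on the residual layers. By Lemma 5, the union has span at most $(2k\Delta R)^N$ and value at least
$$g+\alpha_R(\Phi_\infty-g/\rho')\ge\big(\alpha_R+\gamma(1-\alpha/\rho')\big)\Phi_\infty .$$
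Hence $\alpha\ge\alpha_R+\gamma(1-\alpha/\rho')$. Letting $R\to\infty$ gives a contradiction, so $\alpha\ge\rho_k$.

The statement about $V_r$ follows from Lemma 3 and $\Phi_\infty\ge m/\sqrt\Delta$. ∎

## D Proofs of Theorem 3 and Corollary 1

We run the protocol on a tree of correlated instances, following Huang and Sellke (2025). The value is then bounded through the operator norm of a matrix built from the payments of Lemma 2.

Order the factors arbitrarily. For $0\le t\le m$, run the protocol on two instances that share the first $t$ factor functions and are otherwise independent. Let $Q(t)$ be the expected fraction of variables with equal labels in the two runs. Let $P(t)$ be the expected fraction of factors with equal entries.

**Lemma 7.** *Given $s\in(0,1)$, let $t$ be the least index with $Q(t)\ge s$. Then*
$$P(t)\le\Psi(s)+\eta+\Psi'(1)(\eta+\sqrt\eta).$$

*Proof.* The index exists because $Q(m)=1$. If $t=0$, no copy is shared and $P(t)=0$. Otherwise $Q(t)\le s+\eta$, since sharing one more factor affects only the variables that read it.

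Let $Y_i$ indicate that the labels of variable $i$ agree. Expand each $Y_i$ in its orthogonal Hoeffding decomposition with respect to the $m$ independent pairs of factor functions. A component indexed by a nonempty set of factors is nonzero for at most $\eta d$ values of $i$. By Cauchy–Schwarz,
$$\operatorname{Var}\sum_iY_i\le\eta d\sum_i\operatorname{Var}Y_i\le\eta d^2 .$$
This is the variance drop inequality of Madiman and Barron (2007).

A factor with equal entries is contained in $\{i:Y_i=1\}$. Hence $P(t)\le\mathbb E\Psi(\sum_iY_i/d)+\eta$. The claim follows because $\Psi$ is increasing and $\Psi'(1)$-Lipschitz. ∎

*Main Proof.* Fix integers $N$ and $K$. For $0<j<N$, let $t_j$ be the index of Lemma 7 for $s=j/N$. Put $t_0=0$ and $t_N=m$. The $j$th *group* consists of the factors numbered $t_{j-1}+1,\dots,t_j$.

Take an independent copy of the $j$th group for every word in $\{1,\dots,K\}^j$. Each $\omega\in\{1,\dots,K\}^N$ selects, through its prefixes, an instance distributed as the prior. Run the protocol on all $K^N$ instances.

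*A bilinear form.* Apply Lemma 2 to the set of all selected entries, with their labels as payers. Lemma 1 gives $\mathbb E\delta\le CK^NmL^{-1/2}$ once $K^N\le e^L$. Let $p_{ce}$ be the amount that label $c$ pays to entry $e$. Define $G_{ce}=p_{ce}/\sqrt{w'_e}$, with $0/0=0$. For any vector $z$, Cauchy–Schwarz gives
$$\|Gz\|^2\le\sum_c\Big(\sum_ep_{ce}\Big)\sum_e\frac{p_{ce}z_e^2}{w'_e}\le\|z\|^2 .$$
Let $u(\omega)$ and $v(\omega)$ be the indicator vectors of the labels and the entries selected in instance $\omega$. All labels of a selected entry are selected, and $\sum_cG_{ce}=\sqrt{w'_e}$. So (4) yields
$$\sum_I\sqrt{w_I^\omega}\le\langle u(\omega),Gv(\omega)\rangle+\sqrt{m\delta}.\tag{8}$$

*Orthogonal increments.* Now let $\omega$ be uniform. For $j\ge1$, let $u_j$ and $v_j$ be the averages of $u(\omega)$ and $v(\omega)$ over the last $N-j$ letters, with all functions held fixed. Put $u_0=v_0=0$, and define
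$$\alpha_j=\mathbb E\|u_j\|^2/d,\qquad\beta_j=\mathbb E\|v_j\|^2/m .$$
Then $\alpha_N=\beta_N=1$. The matrix $G$ does not depend on $\omega$, so cross terms between different increments vanish. This gives
$$\mathbb E\langle u,Gv\rangle=\sum_{j=1}^N\mathbb E\langle u_j-u_{j-1},G(v_j-v_{j-1})\rangle\le\sqrt{dm}\sum_{j=1}^N\sqrt{(\alpha_j-\alpha_{j-1})(\beta_j-\beta_{j-1})}.\tag{9}$$

For $0<j<N$, the number $\alpha_j$ is the expected fraction of equal labels for two independent continuations of a common prefix of length $j$. The number $\beta_j$ is the same quantity for entries. With probability $1-1/K$ the next letters differ, and the two instances then share exactly the first $t_j$ factors. Lemma 7 gives
$$\alpha_j\ge j/N-\xi,\qquad\beta_j\le\Psi(j/N)+\xi,\qquad\xi\triangleq1/K+\eta+\Psi'(1)(\eta+\sqrt\eta).$$

*Summation.* Put $y_j=\big(N[\Psi(j/N)-\Psi((j-1)/N)]\big)^{1/2}$. These numbers are positive, and nondecreasing by convexity. Use $\sqrt{AB}\le(y_jA+B/y_j)/2$ in the $j$th term and sum by parts. The last sum in (9) is then at most
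$$\frac12\Big[y_N-\sum_{j<N}(y_{j+1}-y_j)\alpha_j\Big]+\frac12\Big[\frac1{y_N}+\sum_{j<N}\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big)\beta_j\Big]\le\frac1N\sum_{j=1}^Ny_j+\frac\xi2\Big(y_N+\frac1{y_1}\Big).$$
By the mean value theorem, $\frac1N\sum_jy_j$ is a Riemann sum for $\int_0^1\sqrt{\Psi'}$. Choose $N$, and then $K$ and $\eta$, so that the right side is at most $\int_0^1\sqrt{\Psi'}+\epsilon/2$. These choices depend only on $\Psi$ and $\epsilon$. By (3) and (8),
$$\mathbb Ef(X)\le L\sqrt{dm}\Big(\int_0^1\sqrt{\Psi'}+\frac\epsilon2\Big)+CK^{N/2}mL^{3/4}.$$
On a regular graph, uniform payments and Cauchy–Schwarz give $\Phi_\infty=\sqrt{dm}$. Since $m=\Delta d/k$, (5) finishes the proof for large $q$. ∎

*Proof of Corollary 1.* Take $\Psi(s)=s^k$, for which $\int_0^1\sqrt{\Psi'}=\rho_k$. Let $\eta$ be given by Theorem 3, and let $\Delta\ge2k^2/\eta^2$.

Generate each partition by cutting a random ordering of $\mathcal S$ into consecutive $k$-sets. A fixed set of $sd$ variables contains at most $s^km$ factors in expectation. A transposition in one ordering changes this count by at most one. Expose the $\Delta d$ positions one at a time. By the Azuma–Hoeffding inequality, the count exceeds $(s^k+\eta)m$ with probability at most
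$$\exp\big(-\eta^2m^2/(2\Delta d)\big)\le e^{-d}.$$
A union bound over the $2^d$ sets verifies the hypothesis of Theorem 3.

In $r$ rounds, a factor is read by at most $(k\Delta)^r$ variables. This is at most $\eta d$ when $r\le\log d/(2\log(k\Delta))$ and $d$ is large. ∎

## E Proof of Theorem 4

Averaged over the history, the sampled factors have the prior law. So their sum $\tilde f^t$ satisfies $\mathbb E\tilde f^t(X^t)=V$. It suffices to show that the average over $t\le n$ of $\mathbb E|\tilde f^t(X^t)-f(X^t)|$ tends to zero.

Partition $\mathcal D$ into $N\ge2$ congruent cubes, and let $[x]$ be the center of the cube containing $x$. Put $\zeta_N^2=\mathbb E\sup_x|f(x)-f([x])|^2$. By Assumption 2, Dudley's bound and Borell–TIS, $\zeta_N$ decays at least as fast as a negative power of $N$.

Let $\sigma_{t-1}^2$ be the posterior variance of $f$. Given the history, $\tilde f^t(z)-f(z)$ is centered normal with variance $2\sigma^2_{t-1}(z)$ at each center $z$. The largest square among $N$ standard normals has mean at most $C\log N$. By Cauchy–Schwarz,
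$$\mathbb E|\tilde f^t(X^t)-f(X^t)|\le2\zeta_N+C\sqrt{\log N}\,\big(\mathbb E\sigma^2_{t-1}([X^t])\big)^{1/2}.$$

Suppose that $j\ge1$ earlier queries lie in the cube of $z$. The posterior variance equals the least mean squared prediction error for the realized design, treated as fixed. Predicting $f(z)$ by the mean of those $j$ observations gives $\sigma^2_{t-1}(z)\le\zeta_N^2+\sigma^2/j$.

For each $j_0$, at most $Nj_0$ iterations query a cube with fewer than $j_0$ earlier visits. So the limit superior of the average is at most $(2+C\sqrt{\log N})\zeta_N$. Let $N\to\infty$. ∎

## F Proof of Proposition 1

Fix a factor $I=\{i,j\}$. By the girth condition, $\mathcal N_r(i)$ and $\mathcal N_r(j)$ are trees, with $n$ and $n'$ edges say. They are different trees. To see this, extend $i,j$ to a non-backtracking path of $r+1$ edges. Its last edge lies in $\mathcal N_r(j)$ but, by the girth condition, not in $\mathcal N_r(i)$.

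Max-sum is exact dynamic programming on these trees. Thus $X_i=Y_i$ and $X_j=Y'_j$, where $Y$ and $Y'$ maximize the sums of the factors of the respective trees. Choose the offsets of Appendix A so that each coordinate of $Y$ and $Y'$ lies in a gap with probability at most $2L^{-2}$.

Let $\mathcal C$ and $\mathcal C'$ be the entries selected by $Y$ and $Y'$, and let $e_*$ be the entry selected by $X$ in $I$. Below, $o(1)$ denotes convergence to zero in probability, uniformly over the graph and $I$. Lemma 1 with $M=3$, applied to the worst subset, gives
$$w(\mathcal F)\le|\Gamma(\mathcal F)|+o(1)\qquad\text{for all }\mathcal F\subseteq\mathcal C\cup\mathcal C'\cup\{e_*\}.\tag{10}$$

In a tree with $n$ edges, any $s\ge1$ edges touch at least $s+1\ge s(1+1/n)$ vertices. By Lemma 2, every edge can be paid $1+1/n$. Lemma 3 and Borell–TIS then give $\sum_{e\in\mathcal C}\sqrt{w_e}\ge\sqrt{n(n+1)}-o(1)$. Since $w(\mathcal C)\le n+1+o(1)$, expanding the squares shows that
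$$\sum_{e\in\mathcal C}\Big(\sqrt{w_e}-\sqrt{1+1/n}\Big)^2=o(1).$$
So every entry of $\mathcal C$ has weight $1+1/n+o(1)$. Likewise, every entry of $\mathcal C'$ has weight $1+1/n'+o(1)$.

Suppose that $\mathcal C$ and $\mathcal C'$ share a label. Their union is then a connected graph on labels, with $N$ edges say, and at most $N+1$ vertices. Its weight is $N+1+(N-n')/n+o(1)$. By (10), $N=n'$, and by symmetry $N=n$. Hence $\mathcal C=\mathcal C'$, which is impossible because the trees differ.

So, with probability tending to one, $\mathcal C$ and $\mathcal C'$ share no label. They then have $n+n'+2$ labels and total weight $n+n'+2+o(1)$. The entry $e_*$ takes one label from each, so it belongs to neither and adds no new label. By (10), $w_{e_*}=o(1)$.

Thus $f_I(X_I)/L\to0$ in probability, and by (2) also in mean. Summing over $I$ gives $\mathbb Ef(X)=o(Lm)$, whereas $V_\infty\ge Lm/\sqrt\Delta-Cm$. ∎
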